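\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{hyperref, amsmath, amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A direct proof of efficient neural network representation\\ for image classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}

Huang showed that an image classifier satisfying a low-rank condition is computed exactly by a convolutional arithmetic circuit with $2^{O(i)}$ channels in layer $i$. The proof relies on the existence theorem for hierarchical Tucker decompositions. We give a short proof that needs neither this theorem nor the nesting of subspaces behind it. The circuit multiplies the pixels of the image together, and shortens each partial product in a way that the classifier cannot detect. The only fact about rank that this construction uses is that a matrix of rank $r$ has $r$ rows spanning all the others. The same argument gives Huang's theorem on tensor trains.

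\end{abstract}

\section{Introduction}

A classifier for black-and-white images with $n\times n$ pixels is a function $f:\{0,1\}^{n^2}\to\{0,1\}$, which says whether an image carries a given label. Most such functions have no short description. Huang \cite{Hua17} proposed assumptions, motivated by handwritten digits, under which certain matrices formed from the values of $f$ have low rank. The main result of that paper (Theorem 1 there) is that this low-rank condition yields an exact neural network representation of polynomial size.

The original proof enlarges the architecture to the hierarchical Tucker format, quotes an existence theorem for that format \cite{SDV06, Gra10}, and converts the result back. The weights of the network come from the quoted theorem.

In this paper, we construct the network directly, with the same hypothesis and the same number of channels. The construction resembles the computation of a long product modulo an integer: multiply the factors in pairs, and reduce after each multiplication. Here the factors are the pixels, and to reduce is to rewrite a row of a matrix in terms of a few chosen rows. Neither operation changes the value of $f$, and this is the whole proof of correctness.

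No outside result is used. The reduction is an old idea from the theory of weighted automata. Section \ref{sdis} credits its sources and compares the proof with earlier ones.

\section{Assumptions}

In this section, we fix notation and recall the assumptions of Ref. \cite{Hua17}, where their motivation can be found.

A \emph{region} is a set $A$ of pixels, and $\bar A$ is its complement. A \emph{patch} on $A$ assigns a color to each pixel of $A$. Introduce a commuting variable $t_{k,b}$ for each pixel $k$ and color $b\in\{0,1\}$, and identify a patch $a$ on $A$ with the monomial $\prod_{k\in A}t_{k,a_k}$. Gluing patches on disjoint regions is then multiplication, and an image is the product of its pixels. For each region $A$, define the matrix
\begin{equation}
F_A(a,z)=f(az),
\end{equation}
where $a$ and $z$ range over the patches on $A$ and $\bar A$, respectively. Call a patch \emph{admissible} if it occurs in some image $x$ with $f(x)=1$.

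\begin{assumption} \label{a1}
Each row of pixels has at most $\poly n$ admissible patches.
\end{assumption}

\begin{assumption} \label{a2}
Let $y$ be a patch on a row of pixels. As $a$ and $z$ range over the patches on the regions above and below that row, the matrix with entries $f(ayz)$ has rank at most $\poly n$.
\end{assumption}

Ref. \cite{Hua17} states the second assumption with rank $O(1)$ and remarks that $\poly n$ suffices. We adopt the weaker assumption. The following lemma is Huang's argument for turning such assumptions into rank bounds.

\begin{lemma} \label{lblock}
Let $A,D$ be regions. For a patch $y$ on $D$, let $F_{A,y}$ be the submatrix of $F_A$ whose rows and columns agree with $y$. Then
\begin{equation}
\rank F_A\le\sum_{y~\mathrm{admissible}}\rank F_{A,y}.
\end{equation}
\end{lemma}

\begin{proof}
Group the rows by their colors on $A\cap D$ and the columns by their colors on $\bar A\cap D$. The resulting blocks are the matrices $F_{A,y}$, and a block vanishes unless $y$ is admissible. Rank is subadditive.
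\end{proof}

\section{Low-rankness}

In this section, we state the hypothesis of the main theorem and rephrase it as a rule for shortening expressions.

Write $|\partial A|$ for the perimeter of a rectangle $A$. The hypothesis is
\begin{equation} \label{low}
\rank F_A\le\poly|\partial A|\quad\text{for every rectangle }A.
\end{equation}
It is the rank condition of Corollary 1 in Ref. \cite{Hua17}, which is also the premise of Theorem 1 there. Suppose that the assumptions hold with the boundary of $A$ in place of a row of pixels, the inside and outside of the boundary in place of the regions above and below, and $|\partial A|$ in place of $n$. Then Eq. (\ref{low}) follows from Lemma \ref{lblock}, with $D$ the set of boundary pixels.

A \emph{polynomial on $A$} is a real linear combination of patches on $A$. We extend $f$ linearly to polynomials on the whole grid, so that $f(\sum_xc_xx)=\sum_xc_xf(x)$.

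\begin{lemma} \label{lred}
Let $r$ be an integer with $\rank F_A\le r\le2^{|A|}$. There are a set $P_A$ of $r$ patches on $A$ and a linear map $R_A$, taking polynomials on $A$ to linear combinations of $P_A$, such that
\begin{equation} \label{red}
f\bigl(R_A(g)\,w\bigr)=f(gw)
\end{equation}
for all polynomials $g$ on $A$ and $w$ on $\bar A$.
\end{lemma}

\begin{proof}
Let $P_A$ index $r$ rows that span the row space of $F_A$. For each patch $a$, choose numbers $c_{a,p}$ such that $f(az)=\sum_{p\in P_A}c_{a,p}f(pz)$ for all $z$, and set $R_A(a)=\sum_{p\in P_A}c_{a,p}\,p$. This gives Eq. (\ref{red}) for patches. Extend it by linearity in $g$ and $w$.
\end{proof}

The choices for different regions need not be related in any way.

\section{Neural network representation} \label{snet}

In this section, we prove the main theorem. We begin with the architecture, a convolutional arithmetic circuit (ConvAC) \cite{CSS16} in the form used by Huang.

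As in Ref. \cite{Hua17}, let $n\ge2$ be a power of two. The nodes form a complete binary tree with $L=2\log_2n+1$ layers, and we identify each node with the rectangle of pixels below it. Layer $1$ consists of the single pixels. Each further layer joins adjacent rectangles in pairs, alternately vertically and horizontally, so a node in layer $i$ has $2^{i-1}$ pixels. Such a node outputs a vector with $l_i$ entries, called channels, and $l_L=1$. If the children of $A$ output $u$ and $v$, then channel $m$ of $A$ is
\begin{equation} \label{node}
\sum_{j=1}^{l_{i-1}}V_{A,m,j}\,u_jv_j.
\end{equation}
Forming the products $u_jv_j$ is called pooling, and taking the weighted sum is called convolution. The real weights $V_{A,m,j}$ do not depend on the image.

A leaf encodes its color as $(e_1~e_2)=(1~0)$ or $(0~1)$ and lists each entry twice: a first child outputs $(e_1~e_2~e_1~e_2)$, and a second child outputs $(e_1~e_1~e_2~e_2)$. Ref. \cite{Hua17} introduces this repetition in the proof rather than in the definition. It is needed for the theorem to hold. Without it, sibling pixels of different colors would pool to the zero vector and force the root to output $0$, so even $f\equiv1$ could not be represented.

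\begin{theorem} \label{t1}
For $i<L$, let $r_i$ be the maximum of $2$ and the ranks of $F_A$ over the nodes $A$ in layer $i$. Then $f$ is computed exactly by a ConvAC with $l_i=r_i^2$ for $i<L$. In particular, Eq. (\ref{low}) gives
\begin{equation}
l_i=2^{O(i)}.
\end{equation}
\end{theorem}

\begin{proof}
For each node $A$ in layer $i<L$, take $P_A$ and $R_A$ from Lemma \ref{lred} with $r=r_i$. Since $r_1=2$, the set $P_A$ at a leaf consists of both colors.

Write the image $x$ as the product of its pixels, one factor at each leaf. Moving up the tree one node at a time, replace the factors $g,h$ at the two children of a non-root node $A$ by the single factor
\begin{equation}
R_A(gh).
\end{equation}
The product of the other factors is a polynomial on $\bar A$. By Eq. (\ref{red}), the value of $f$ on the whole product does not change. Hence, when only the factors $g,h$ at the children of the root remain, $f(gh)=f(x)$.

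This computation is a ConvAC. The factors at the children $B,C$ of any node $A$ have the form $g=\sum_{p\in P_B}\alpha_pp$ and $h=\sum_{q\in P_C}\beta_qq$. Label the channels of both children by the pairs $(p,q)\in P_B\times P_C$, and in channel $(p,q)$ let $B$ output $\alpha_p$ and $C$ output $\beta_q$. For leaves, this is the prescribed encoding. Pooling at $A$ produces the numbers $\alpha_p\beta_q$, and
\begin{equation} \label{weights}
R_A(gh)=\sum_{p,q}\alpha_p\beta_q\,R_A(pq),\qquad\text{or at the root}\qquad f(gh)=\sum_{p,q}\alpha_p\beta_q\,f(pq).
\end{equation}
Thus every output of $A$ has the form (\ref{node}). The weights are the coefficients of $R_A(pq)$, or the values $f(pq)$ at the root, and they do not depend on $x$.

Layer $i$ has $r_i^2$ channels. Its rectangles have perimeter at most $2^{i+1}$, so Eq. (\ref{low}) gives $r_i^2=2^{O(i)}$.
\end{proof}

There are fewer than $2n^2$ nodes and $2^{O(L)}=\poly n$ channels per node, so the network has $\poly n$ weights.

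\section{Tensor train format}

In this section, we obtain Theorem 2 of Ref. \cite{Hua17} by multiplying the pixels one after another. The existence theorem for tensor trains \cite{Vid03, Ose11}, which is quoted there, is not needed.

Number the pixels $1,\ldots,N=n^2$ row by row, and let $x_k$ be the color of pixel $k$ in the image $x$. A tensor train for $f$ consists of $l_{k-1}\times l_k$ matrices $M_{k,0},M_{k,1}$, with $l_0=l_N=1$, such that
\begin{equation} \label{tt}
f(x)=M_{1,x_1}M_{2,x_2}\cdots M_{N,x_N}.
\end{equation}

\begin{theorem} \label{t2}
Under Assumptions \ref{a1} and \ref{a2}, $f$ has a tensor train with $\max_kl_k\le\poly n$.
\end{theorem}

\begin{proof}
For $0<k<N$, let $B_k$ consist of the first $k$ pixels, and put $l_k=\max\{1,\rank F_{B_k}\}$. Apply Lemma \ref{lblock} with $D$ the row containing pixel $k$. The blocks are the matrices of Assumption \ref{a2}, and Assumption \ref{a1} bounds the number of terms. Hence $l_k\le\poly n$.

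Take $P_k$ and $R_k$ from Lemma \ref{lred} with $A=B_k$ and $r=l_k$, and let $P_0=\{1\}$. Put $g_0=1$ and $g_k=R_k(g_{k-1}t_{k,x_k})$. By Eq. (\ref{red}),
\begin{equation} \label{inv}
f(g_k\,t_{k+1,x_{k+1}}\cdots t_{N,x_N})=f(x),\qquad0\le k<N.
\end{equation}
For $0<k<N$, let row $p\in P_{k-1}$ of $M_{k,b}$ list the coefficients of $R_k(p\,t_{k,b})$. Then $M_{1,x_1}\cdots M_{k,x_k}$ lists the coefficients of $g_k$. Let $M_{N,b}$ be the column with entries $f(p\,t_{N,b})$ for $p\in P_{N-1}$. Now Eq. (\ref{tt}) is the case $k=N-1$ of Eq. (\ref{inv}).
\end{proof}

\section{Discussions} \label{sdis}

The sources quoted in the original proof \cite{SDV06, Gra10} build a tree tensor network from singular value decompositions. It is known that these can be avoided. The simplest earlier argument that we know works with the column spaces $U_A$ of the matrices $F_A$ \cite{Hac12}; Propositions 2.1 and 3.1 of Ref. \cite{dCS26} give a recent account. One first proves the nesting property
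\begin{equation} \label{nest}
U_{B\cup C}\subseteq U_B\otimes U_C.
\end{equation}
One then chooses a basis of every $U_A$, expands it in products of the bases at the children, and checks inductively that the resulting tensor network computes these bases. Huang's conversion to a ConvAC finishes the proof.

The proof in Sec. \ref{snet} drops the nesting step. Lemma \ref{lred} concerns one matrix at a time, and no relation between the matrices of a parent and its children has to be proved. The reason is that the rows of $F_A$ are labeled by patches on $A$. Two chosen patches at the children glue to a patch at the parent, where $R_A$ is already defined. Once the maps $R_A$ are chosen, the proof only rearranges sums and products. It uses no linear independence, subtraction, or division.

For the same reason, the network inherits restrictions on the coefficients. If the numbers $c_{a,p}$ can be chosen to be integers, or nonnegative, then so are the weights, by Eq. (\ref{weights}). If $P_A$ is enlarged to contain a patch for each distinct row of $F_A$, then $R_A(a)$ can be a single patch, and all weights and channel values are $0$ or $1$. This case corresponds to the tree decision diagrams discussed in Ref. \cite{dCS26}.

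Finally, we record where the ideas come from. Replacing an object by a linear combination that behaves the same way in every context is the principle behind the Hankel rank theorem and the syntactic algebra for weighted automata, on words \cite{Fli74, Reu80} and on trees \cite{BL83, BA89}. This is the closest precedent for our argument. We use the principle on one fixed tree, where arbitrary replacements suffice, so there is no quotient algebra or minimal automaton to construct. Ref. \cite{Nis91} gave a related rank characterization of algebraic branching programs, and Ref. \cite{BP20} evaluated arithmetic circuits modulo the polynomials that annihilate a given form. Selecting actual rows of the matrices $F_A$ is familiar from cross approximation and interpolation of tensors \cite{OT10, BGK13, Nou17}. Labeling channels by pairs is Huang's repetition of entries \cite{Hua17}. Our contribution is the direct proof assembled from these ideas; the theorems are Huang's.

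\end{document}
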